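\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Sizes of Maximal Condorcet Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F(n)$ be the largest size of a Condorcet domain on $n$ alternatives. We prove that there is a constant $c$ such that, for all large $n$, a positive integer $t\le F(\lfloor n-c\sqrt n\rfloor)$ is the size of a maximal Condorcet domain on $n$ alternatives if and only if $t=4$ or $t\ge 8$. This range extends to $F(n)^{1-o(1)}$, although the growth rate of $F(n)$ is unknown.

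The missing sizes are excluded by a theorem on the local structure of arbitrary maximal Condorcet domains. The other sizes come from a construction which starts from a domain of maximum size and can be tuned to an exact target. Our results answer four questions raised by the enumeration of the maximal domains on at most seven alternatives.
\end{abstract}

\section{Introduction}
Condorcet observed in 1785 that pairwise majorities can be cyclic even though each voter ranks the alternatives linearly. A set of rankings for which this cannot happen, however an odd number of voters choose from it, is called a \emph{Condorcet domain}. The classical example is Black's single-peaked domain \cite{Black}, which has $2^{n-1}$ rankings of $n$ alternatives, and general characterisations were given by Ward \cite{Ward} and Sen \cite{Sen}. Subsets of Condorcet domains are again Condorcet domains, so the theory concentrates on those which are maximal under inclusion. Their most studied parameter is their size.

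At one end of the scale is the largest size $F(n)$. Fishburn \cite{Fis} showed that it grows exponentially with a base greater than 2, and Raz \cite{Raz} proved that $\log F(n)=O(n)$. Exact values are known only for $n\le 8$ \cite{LMR}. Very recently Karpov, Markstr\"om, Moros, Riis and Zhou \cite{Spin} proved that $F(n)\ge 0.2029\cdot 2.23488^n$.

At the other end, Raynaud \cite{Ray} and Danilov and Koshevoy \cite{DK} found maximal domains with only four rankings, for any $n\ge4$, and Karpov and Slinko \cite{KSsym} classified them in terms of simple permutations. Products of these give larger powers of 2. Further particular sizes arise from the compositions in \cite{Fis,DKK,KSlarge,KeS}.

What lies between the two ends became visible when Akello-Egwell, Leedham-Green, Litterick, Markstr\"om and Riis \cite{A} enumerated all maximal Condorcet domains for $n\le7$. The sizes they found are as follows.
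\begin{center}
\begin{tabular}{|l|l|l|l|l|}
\hline
$n$ & 4 & 5 & 6 & 7\\
\hline
Sizes & 4, 7--9 & 4, 8, 11--20 & 4, 8--45 & 4, 8--98, 100\\
\hline
\end{tabular}
\end{center}
They asked which sizes occur for infinitely many $n$, and in particular whether 9 does. In this paper we answer these questions, and we do so in a form which lets the size grow almost as fast as $F(n)$.

\begin{theorem}\label{main}
There is a constant $c$ such that the following holds for all sufficiently large $n$. A positive integer $t\le F(\lfloor n-c\sqrt n\rfloor)$ is the size of a maximal Condorcet domain on $n$ alternatives if and only if $t=4$ or $t\ge8$.
\end{theorem}

The upper limit is at least $F(n)\,2^{-O(\sqrt n\log n)}$, so on a logarithmic scale the theorem covers all but a vanishing part of the possible range. In particular there are $F(n)^{1-o(1)}$ different sizes, and by \cite{Spin} they include every integer from 8 to $2.234^n$ when $n$ is large. We do not determine $F(n)$, nor the sizes between our limit and $F(n)$.

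For the negative part of the theorem we describe how two neighbouring orders in an arbitrary maximal domain can differ. Either two adjacent blocks of alternatives are exchanged, or the two orders lie in an inflated copy of one of Raynaud's domains. We also settle two more questions from \cite{A}: every maximal domain of size 8 is symmetric when $n\ge7$, and a self-dual maximal domain can have odd size when $n$ is odd.

\subsection{Outline of the paper}
Section \ref{defs} contains terminology and the standard results which we use. In Section \ref{walls} we prove the structure theorem. Section \ref{small} treats domains of small size. In Section \ref{large} we construct domains of prescribed large size and prove Theorem \ref{main}.

\section{Background material and definitions}\label{defs}
A \emph{domain of degree $n$} is a set of linear orders on a set $X$ of $n$ alternatives. We write orders as words, and $\bar\sigma$ is the reverse of $\sigma$. An \emph{interval} of an order is a set of letters which are consecutive in it. The unordered pair $\{a,b\}$ is written $ab$. Logarithms are to base 2.

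The restriction of an order to a triple of alternatives is its \emph{pattern} on that triple. The six patterns form two \emph{cyclic classes}, $\{abc,bca,cab\}$ and $\{acb,cba,bac\}$.

\begin{definition}
A domain is a \emph{Condorcet domain}, or CD, if there is no triple on which it shows a complete cyclic class. An MCD is a CD which is maximal under inclusion among the CDs on $X$.
\end{definition}

Equivalently, each triple satisfies a never condition, or \emph{law}, $x$N$i$, which says that its element $x$ is never in position $i$ of the pattern. Each law allows four patterns. The \emph{dual} of a domain is obtained by reversing its orders. A domain is \emph{symmetric} if it equals its dual and \emph{self-dual} if the two differ by a relabelling of $X$. It is \emph{reducible} if some proper subset of $X$ with at least two elements is an interval of all its orders.

\subsection{Maximality and the replacement scheme}
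An order $\rho$ is \emph{compatible} with a CD $D$ if $D\cup\{\rho\}$ is a CD. We use two observations throughout. If $D$ shows four patterns on a triple, then a compatible order has one of these patterns. If the restriction of $D$ to a subset of $X$ is an MCD, then the restriction of a compatible order belongs to that MCD.

A pair is \emph{free} in $D$ if both of its orderings occur in $D$.

\begin{lemma}\label{free}
If $a$ and $b$ are adjacent in some order of an MCD, then $ab$ is free.
\end{lemma}
\begin{proof}
Suppose that $a$ always precedes $b$, and exchange them in an order where they are adjacent. Every new pattern has the form $bac$ or $cba$. These two patterns lie in the same cyclic class and neither occurs in the domain. So the new order is compatible, contradicting maximality.
\end{proof}

Let $D$ and $E$ be domains on disjoint sets $X$ and $Y$, and let $x\in X$. Fishburn's \emph{replacement scheme} \cite{Fis} forms the domain $D[x\leftarrow E]$ by substituting each word of $E$ for the letter $x$ in each word of $D$. Its size is $|D||E|$. The next lemma is known, see for instance \cite{A}.

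\begin{lemma}\label{repl}
If $D$ and $E$ are MCDs then so is $D[x\leftarrow E]$.
\end{lemma}
\begin{proof}
A triple with two elements of $Y$ and one other element $w$ satisfies $w$N2, and the other triples inherit a law. Let $\rho$ be compatible. It restricts to an order of $E$, and to an order of $D$ when any one $y\in Y$ takes the place of $x$. Suppose that $w\notin Y$ lies between two letters $y,y'$ which are adjacent in $\rho|_Y$. Then $wx$ is free in $D$, and $yy'$ is free in $E$ by Lemma \ref{free}. So $\{w,y,y'\}$ shows all four patterns of $w$N2, a contradiction. Hence $Y$ is an interval of $\rho$, and $\rho\in D[x\leftarrow E]$.
\end{proof}

A special case is \emph{doubling}, in which a new letter is put either first or last in each order. It shows that $F(n+1)\ge2F(n)$. Deleting an alternative shows that
\begin{equation}\label{ratio}
F(n+1)\le(n+1)F(n).
\end{equation}

\subsection{Simple permutations and Raynaud domains}
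Two orders on $k$ letters form a \emph{simple pair} if they have no common interval with more than one and fewer than $k$ letters. Simple pairs exist for every $k\ge4$, and for such $k$ no letter is at an end of both orders. In a graph, a \emph{forcing step} passes from an edge $ab$ to an edge $ac$ such that $bc$ is not an edge. We need two standard facts. The first is the substitution decomposition \cite{AA}. The second is Gallai's theorem on prime graphs \cite{Gal}, applied to the graphs of simple permutations, see \cite{Bri}.
\begin{itemize}
\item[(S1)] Given two orders on a set with at least two elements, the set can be partitioned into $k$ common intervals, with $k=2$ or $k\ge4$, so that the two induced orders of these intervals form a simple pair.
\item[(S2)] For a simple pair with $k\ge4$, consider the graph of the pairs on which the two orders disagree, or its complement. This graph is connected, no two of its vertices have the same neighbourhood, and any two of its edges are joined by a sequence of forcing steps.
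\end{itemize}
The forcing property in (S2) also holds for a single edge, and it clearly persists when vertices are blown up into independent sets.

If $\pi,\tau$ is a simple pair on at least four letters we call $\{\pi,\bar\pi,\tau,\bar\tau\}$ a \emph{Raynaud domain}. Raynaud domains are MCDs \cite{KSsym}. Indeed, each triple has at most two different middle letters, and so satisfies a law. For a forcing step $ab,ac$ in either graph of (S2), the triple shows all four patterns of $a$N2. A compatible order therefore differs from $\pi$ on all or none of the edges of each graph.

\subsection{Condorcet domains as median graphs}
Each free pair splits $D$ into two non-empty parts, according to how the pair is ordered.

\begin{definition}
A \emph{wall} of $D$ is an equivalence class of free pairs, two pairs being equivalent if they split $D$ in the same way. Two walls \emph{cross} if each part of one split meets each part of the other.
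\end{definition}

We view a wall as a graph, whose vertex set is called its \emph{support}. To \emph{flip} a set of pairs in an order is to reverse exactly those pairs. A \emph{$W$-edge} consists of two orders of $D$ which differ by flipping the wall $W$.

An MCD contains the majority order of any three of its members, and so it forms a median graph \cite{DK,PS}; see also \cite{GP}. The edge classes of this graph correspond to the walls. The following are standard properties of median graphs \cite{BC,DHHM}.

\begin{lemma}\label{median}
Let $D$ be an MCD.
\begin{enumerate}
\item[(i)] For each set of pairwise crossing walls there is an order in $D$ in which any subset of these walls can be flipped without leaving $D$.
\item[(ii)] The size of $D$ is the number of sets of pairwise crossing walls, counting the empty set and the single walls.
\end{enumerate}
\end{lemma}

For two crossing walls we call the four orders given by (i) a \emph{square}.

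\section{The walls of a maximal domain}\label{walls}
Throughout this section $D$ is an MCD. We begin with a property of crossing walls.

\begin{lemma}\label{triangle}
If the walls $V$ and $W$ cross, $ab\in V$ and $ac\in W$, then $bc\in V\cup W$.
\end{lemma}
\begin{proof}
A square for $V$ and $W$ shows both $bac$ and $cab$, so $bc$ is flipped by one of the two walls.
\end{proof}

\begin{theorem}\label{structure}
Let $W$ be a wall of an MCD. Its support $U$ can be partitioned into $k$ \emph{blocks} so that, for every $W$-edge $\sigma,\tau$, the set $U$ and the blocks are intervals of both orders, and $\tau$ is obtained from $\sigma$ by permuting the blocks. Moreover one of the following holds.
\begin{enumerate}
\item[(a)] We have $k=2$. For every $W$-edge $\sigma,\tau$, if the word which $\sigma$ induces on a block is cut into two non-empty factors, then some pair with one letter in each factor lies in a wall crossing $W$.
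\item[(b)] We have $k\ge4$, and the two orders of the blocks form a simple pair. The pairs which join different blocks and are not in $W$ form a wall $W'$, with the same blocks. This wall crosses $W$, and it crosses every other wall which crosses $W$.
\end{enumerate}
\end{theorem}

In case (a) we call $W$ a \emph{swap}. In case (b) we call $W$ \emph{prime}, and $W$ and $W'$ are each other's \emph{partners}.

\begin{proof}
Fix a $W$-edge $\sigma,\tau$. Call a set $J\subseteq W$ \emph{closed} if $ac\in J$ whenever $ab\in J$, $ac\in W$, and $bc$ lies in a wall crossing $W$.

\emph{Step 1. If $J$ is non-empty and closed, and flipping $J$ in $\sigma$ gives a linear order $\rho$, then $J=W$.}
It suffices to show that $\rho$ is compatible, since then $\rho\in D$ and two orders of $D$ differ by a union of walls. Consider a triple on which $\rho$ differs from both $\sigma$ and $\tau$. If all three of its pairs are in $W$, then $D$ shows just one pattern from each cyclic class, and $\rho$ completes neither class. Otherwise we can name its elements so that $ab\in J$, $ac\in W\setminus J$ and $bc\notin W$. Then $a$ is first in one of $\sigma,\tau$, last in the other, and in the middle in $\rho$. The other two patterns in the cyclic class of $\rho$ have $a$ first and last respectively, and they order $bc$ oppositely to $\sigma$ and $\tau$. If both occurred in $D$ then $bc$ would lie in a wall crossing $W$, and $J$ would not be closed.

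\emph{Step 2. The blocks.}
Let $U$ be a minimal common interval of $\sigma$ and $\tau$ which contains a pair of $W$, and let $J$ consist of the pairs of $W$ inside $U$. If $a,b\in U$, $c\notin U$ and $ac\in W$, then $bc\in W$. So $J$ is closed, and $J=W$ by Step 1. Apply (S1) to $U$. By minimality none of the resulting blocks contains a pair of $W$. Hence $W$ is a blow-up, by independent sets, of a single edge or of a graph as in (S2). In particular $W$ is connected with support $U$, and any two of its pairs are joined by forcing steps. The blocks are the classes of vertices with equal neighbourhoods in $W$, so they do not depend on the chosen $W$-edge.

\emph{Step 3. The case $k=2$.}
Let the blocks be $B_1$ and $B_2$, and cut $B_1$ into factors $A$ and $A'$, with $A'$ next to $B_2$ in $\sigma$. Flipping the pairs between $A'$ and $B_2$ gives a linear order, so by Step 1 this set of pairs is not closed. This says that a pair between $A$ and $A'$ lies in a wall crossing $W$. The same argument applies to $B_2$.

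\emph{Step 4. For $k\ge4$ the set $W'$ is a wall crossing $W$.}
Some two blocks which are adjacent in $\sigma$ appear in the opposite order in $\tau$. By Step 1 the set $J$ of pairs between them is not closed. So there are $ab\in J$ and $ac\in W\setminus J$ with $bc$ in a wall $V$ crossing $W$. The letter $c$ lies in a third block, and so $bc\in W'$.

Consider a transversal, consisting of one letter from each block. By Lemma \ref{triangle} a forcing step of $W'$ within the transversal preserves membership of $V$. By (S2), either all or none of the pairs of $W'$ in the transversal belong to $V$. Two transversals which differ in one letter share a pair of $W'$, because a graph as in (S2) is not a star. It follows that $W'\subseteq V$.

By Step 2 for $V$, equality will follow if no forcing step of $V$ leaves $W'$. Let $uv\in W'$, $uw\in V$ and $vw\notin V$. If $w\notin U$ then Lemma \ref{triangle}, applied along a path in $W$ from $u$ to $v$, gives $vw\in V$. If $w$ is in the block of $u$ then $vw\in W'\subseteq V$. Both are excluded, so $w$ lies in another block and $uw\in W'$. Thus $V=W'$, and by (S2) it has the same blocks as $W$.

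\emph{Step 5. For $k\ge4$, flipping $W'$ in $\sigma$ gives an order $\rho\in D$.}
We obtain $\rho$ from $\tau$ by reversing the sequence of blocks, so it is a linear order. In a square for $W$ and $W'$ there is an order $\rho_0$ with the same sequence of blocks as $\rho$. A triple on which $\rho$ differs from $\sigma$ consists of a pair $bc\in W'$ and a third letter $a$. If $a$ is in a third block then $\rho$ agrees with $\rho_0$ on the triple. If $a$ is in the block of $b$, say, then $ac$ and $bc$ lie in the same wall, and $c$N2 holds in $D$ and in $\rho$.

Now let $a\notin U$. If $a$ is on the same side of $U$ in $\rho$ and $\rho_0$, these orders again agree on the triple. Otherwise $a$ precedes $U$ on one $W$-edge and follows $U$ on another. Then $\{a,u,v\}$ shows all four patterns of $a$N2 for every $uv\in W$. Since $W$ is connected, $a$ never lies between two letters of $U$, so $a$N2 holds on $\{a,b,c\}$ in $D$ and in $\rho$. Hence $\rho$ is compatible.

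Finally let $T\ne W'$ cross $W$. Applying Step 5 to both $W$-edges of a square for $T$ and $W$ shows that $T$ crosses $W'$.
\end{proof}

As a first application we get a short proof of a statement conjectured by Karpov and Slinko \cite{KSsym}.

\begin{corollary}
An irreducible symmetric MCD of degree at least $3$ is a Raynaud domain.
\end{corollary}
\begin{proof}
Two different walls show at least three of their four combinations of directions, and hence all four by symmetry. So all walls cross, and by Lemma \ref{median} every order lies on an edge of every wall. The support and the blocks of a wall are therefore intervals of every order. By irreducibility the support is $X$ and the blocks are single letters. So the wall is prime, and together with its partner it contains all pairs.
\end{proof}

\section{The MCDs of small size}\label{small}
\subsection{Size at most eight}
The next theorem gives the negative part of Theorem \ref{main}. It also answers the question from \cite{A} on domains of size 8. The tables there show that it fails in degree 6.

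\begin{theorem}\label{eight}
An MCD of degree $n\ge7$ and size at most $8$ is symmetric and has size $4$ or $8$.
\end{theorem}
\begin{proof}
Let $D$ be such a domain, with $w$ walls. Suppose first that they all cross. By Lemma \ref{median} we have $|D|=2^w$, and any wall can be flipped in any order. A triple whose pairs meet at most one wall shows at most two patterns. In any other triple, by Lemma \ref{triangle}, two pairs $ab,ac$ lie in one wall and $bc$ lies in another, and the first wall can be flipped only when $a$ is not in the middle. So every triple satisfies a law $x$N2. These laws are preserved by reversal, so $D$ is symmetric by maximality. Every order is compatible with a domain $\{\sigma,\bar\sigma\}$, so $|D|$ is 4 or 8.

We now assume that the walls do not all cross, and derive a contradiction. By Lemma \ref{median} no three walls cross pairwise, and
\begin{equation}\label{budget}
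w+e\le7,
\end{equation}
where $e$ is the number of crossing pairs of walls. By Theorem \ref{structure} a prime wall crosses only its partner, and a wall which crosses nothing is a single pair. We also need the following fact.
\begin{itemize}
\item[$(*)$] Suppose that two swaps $V,T$ cross each other and no other wall, and that $V$ has a block $A$ with $|A|\ge2$. Then $|A|=2$ and $T$ consists of the single pair $A$.
\end{itemize}
Indeed, $T$ contains a pair $aa'$ inside $A$. If $T$ had more than one pair, then one of its blocks would contain a pair of $V$, and so a letter $v$ from the other block of $V$. One of $av,a'v$ would then lie in both walls. So $T=\{aa'\}$. The letters $a,a'$ are adjacent in a square for $V$ and $T$, and every cut of $A$ must separate them. This proves $(*)$.

\emph{Case 1: all walls are swaps.}
In any order one block of a swap wholly precedes the other, so a swap contains at most one of the $n-1$ adjacent pairs of that order. By Lemma \ref{free} we get $w\ge6$, and so $e\le1$. By \eqref{budget} and $(*)$ there are at most 7 free pairs. They form a connected graph on at least 7 vertices, which thus has at most one cycle. But each of its edges lies in a triangle. For a wall with two pairs this follows from $(*)$. For a wall $\{ab\}$, a letter next to the interval $\{a,b\}$ on an edge of the wall is adjacent to $a$ in one order and to $b$ in the other. This is a contradiction.

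In the remaining cases there is a prime wall. Let $W$ be any prime wall, with partner $W'$ and support $U$. Suppose that $U=X$. Then every order arranges the blocks as intervals, in one of four ways. Flipping $W$ in any order gives a compatible order, since a triple meeting exactly two blocks satisfies a law $x$N2 and the other triples get no new pattern. So $W$ crosses all other walls. Then $W,W'$ are the only walls, contrary to our assumption.

Hence $U\ne X$, and in a square for $W$ and $W'$ some letter $z$ stands next to $U$. Its neighbours $r_1,\dots,r_4\in U$ in the four orders lie in four different blocks. The pairs $zr_i$ are free and are not in $W\cup W'$.

\emph{Case 2: there is a second pair of partners $V,V'$.}
By \eqref{budget} there is at most one further wall, and it is a single pair. So three of the $r_i$ lie in the support of $V$. The pairs among them are in $W\cup W'$, so they lie in a single block $B_V$ of $V$. In the same way there are three letters $s_j$ in different blocks of $V$ and in a single block $B_W$ of $W$. From these letters choose $r_i\notin B_W$ and $s_j\notin B_V$. Then $r_is_j$ lies in both $W\cup W'$ and $V\cup V'$, which is impossible.

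\emph{Case 3: $W$ and $W'$ are the only prime walls.}
By \eqref{budget} the swaps and their crossings together number at most four, so there is at most one such crossing. If $zr_i$ and $zr_j$ were in the same swap, with $i\ne j$, then $(*)$ would put $r_ir_j$ in a swap, whereas it lies in $W\cup W'$. So the pairs $zr_i$ lie in four different swaps. There is then no room for another wall or crossing. Thus $|D|=8$, and the free pairs are the $zr_i$ and those in $W\cup W'$. By Lemma \ref{free} we have $X=U\cup\{z\}$ and the blocks of $W$ are single letters. So $D$ restricts to a Raynaud domain $\{\pi,\bar\pi,\tau,\bar\tau\}$ on $U$.

By duality we may assume that $z$ follows $U$ in the square. Let $I=U\setminus\{r_1,\dots,r_4\}$, so that $|I|=n-5\ge2$. In every order $z$ follows all letters of $I$ and is adjacent to none of them. Hence at most $\ell(\omega)$ orders of $D$ restrict to a given order $\omega$ on $U$, where $\ell(\omega)$ is the number of letters of $\omega$ after its last letter from $I$. Now $\ell(\omega)+\ell(\bar\omega)\le4$, with equality only if $I$ is an interval of $\omega$. Since $|D|=8$, the set $I$ is a common interval of the simple pair $\pi,\tau$. This is a contradiction.
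\end{proof}

\subsection{Size nine and above}
Case 3 of this proof fails only narrowly, and it suggests a construction. Let $R$ be a Raynaud domain. In each of its four orders we mark a proper suffix, possibly empty. We call the marking \emph{admissible} if no letter is marked in two orders, and the last unmarked letter of each order is marked in another order.

\begin{lemma}\label{marking}
Given an admissible marking with $k$ marked letters, let $G$ consist of the orders obtained by inserting a new letter $z$ into an order of $R$, either at the end or just before a letter marked in that order. Then $G$ is an MCD of size $4+k$.
\end{lemma}
\begin{proof}
If $a$ precedes $b$ in a marked suffix then $\{a,b,z\}$ satisfies $a$N3. Every other triple containing $z$ satisfies $z$N1. So $G$ is a CD.

A compatible order $\rho$ restricts to some $\omega\in R$. Let $u$ be the last unmarked letter of $\omega$, and let $\omega'$ be the order in which $u$ is marked. If $\rho\notin G$ then $z$ precedes $u$ in $\rho$. If some letter $v$ is marked in $\omega$, then $G$ shows $uvz,vuz,uzv,vzu$, while $\rho$ has the pattern $zuv$. Otherwise $u$ is last in $\rho$, and the last letter $v$ of $\omega'$ differs from $u$. Then $G$ shows $uvz,vuz,uzv,zuv$, none of which ends in $u$. In both cases $\rho$ adds a fifth pattern, a contradiction.
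\end{proof}

\begin{proposition}\label{linear}
For $n\ge9$ and $9\le t\le n+2$ there is an MCD of degree $n$ and size $t$. It can be obtained from Lemma \ref{marking} with all four suffixes non-empty.
\end{proposition}
\begin{proof}
Put $d=n-1$ and $q=d+7-t$, so that $4\le q\le d-2$. Let $M=\{3,\dots,d-1\}\setminus\{q\}$. Since $|M|\ge4$, there is an order $\mu$ on $M$ which forms a simple pair with the increasing order. Let
\[
\pi=1\,2\cdots d,\qquad \tau=2\;d\;\mu\;1\;q .
\]
Let $I$ be a common interval of $\pi$ and $\tau$ with $|I|\ge2$. By the choice of $\mu$, either $M\subseteq I$ or $|I\cap M|\le1$. In the first case $I$ contains, in turn, $q$, $1$, $2$ and $d$, so it contains all letters. In the second case $I$ lies within the first three or the last three letters of $\tau$. As $\mu$ does not begin with $d-1$, the set $I$ then contains $d$ but not $d-1$, or contains 1 but not 2, which is impossible. So $\pi,\tau$ is a simple pair.

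Mark the suffixes $(q+1)\cdots d$ of $\pi$, $1$ of $\bar\pi$, $q$ of $\tau$ and $2$ of $\bar\tau$. The last unmarked letters are $q,2,1,d$, so the marking is admissible. The resulting size is $4+(d-q)+3=t$.
\end{proof}

Raynaud domains and their doublings have sizes 4 and 8. We can therefore answer the question from \cite{A} on fixed sizes.

\begin{corollary}\label{fixed}
MCDs of size $t$ exist in infinitely many degrees if and only if $t=4$ or $t\ge8$. In that case they exist in every degree $n\ge\max(9,t-2)$.
\end{corollary}

It was also asked in \cite{A} whether self-dual MCDs of odd degree always have even size, as they do in degrees 5 and 7. The same construction gives a negative answer.

\begin{proposition}\label{selfdual}
There is an MCD of degree $8$ and size $9$, and a self-dual MCD of degree $9$ and size $23$.
\end{proposition}
\begin{proof}
The orders $1234567$ and $2574136$ form a simple pair, and the marking
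\[
12345\underline{67},\qquad 765432\underline{1},\qquad 2574136,\qquad 63147\underline{52}
\]
is admissible. It gives an MCD $G$ of size 9. Let $\theta$ reverse a word, replace each number $x$ by $8-x$, and exchange $z$ with a new letter $z'$. Then $\theta$ fixes each of the four displayed orders. Let $D$ consist of the orders on the nine letters which lie in $G$ when $z'$ is deleted and in $\theta(G)$ when $z$ is deleted. Clearly $\theta(D)=D$.

The letter $z$ always follows 4 in $G$, and $z'$ always precedes 4 in $\theta(G)$. So they are inserted independently, and $|D|=3^2+2^2+1^2+3^2=23$. The triples containing both satisfy $z$N1, so $D$ is a CD. Its two restrictions are the MCDs $G$ and $\theta(G)$, so every compatible order belongs to $D$.
\end{proof}

Together with the enumeration in \cite{A}, this shows that size 9 occurs exactly in degree 4 and in the degrees $n\ge6$.

\section{The MCDs of large size}\label{large}
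Corollary \ref{fixed} uses about $t$ alternatives to reach size $t$. Let $\nu(t)$ be the least $n$ with $F(n)\ge t$. No MCD of size $t$ has degree less than $\nu(t)$, and our aim is to show that only slightly more is needed.

\subsection{A construction with adjustable size}
Let $C$ be any MCD on a set $B$, with a distinguished order $b_1\cdots b_m\in C$. For $0\le i\le m$ let $P_i$ be the set of words $\alpha$ with $\alpha\,b_{i+1}\cdots b_m\in C$, and put $p_i=|P_i|$. Then $1=p_0=p_1\le\dots\le p_m=|C|$. We write
\[
H=\sum_{i=0}^m(m-i+1)\,p_i .
\]
Let $E$ and $E'$ be MCDs on two further disjoint sets $Y$ and $Z$. Suppose that each $y\in Y$ is last in $w(y)>0$ orders of $E$, and that each $z\in Z$ is first in $w(z)>0$ orders of $E'$. For an arbitrary function $\varphi:Y\times Z\to\{0,\dots,m\}$ let $D_\varphi$ consist of the following orders.
\begin{itemize}
\item[(I)] $\alpha\;\eta\;b_{i+1}\cdots b_j\;\zeta\;b_{j+1}\cdots b_m$, where $0\le i\le j\le m$, $\alpha\in P_i$, $\eta\in E$ and $\zeta\in E'$.
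\item[(II)] $\alpha\;\eta\;z\,y\;\zeta\;b_{i+1}\cdots b_m$, where $\eta y\in E$, $z\zeta\in E'$, $i=\varphi(y,z)$ and $\alpha\in P_i$.
\end{itemize}
So $Y$ and $Z$ move as two blocks along the distinguished order, and the pair $yz$ may be exchanged only when the blocks meet at position $\varphi(y,z)$. Moving alternatives along a fixed order is familiar from \cite{DKK,KSlarge}, and the exchange of a last and a first letter is used in \cite{KMRZ}. What matters here is that each exchange has its own, freely chosen, position.

\begin{proposition}\label{gadget}
For every $\varphi$ the domain $D_\varphi$ is an MCD, and
\[
|D_\varphi|=|E||E'|H+\sum_{y\in Y}\sum_{z\in Z}w(y)\,w(z)\,p_{\varphi(y,z)} .
\]
\end{proposition}
\begin{proof}
The two terms count the orders of types (I) and (II). The restrictions of $D_\varphi$ to $B$, $Y$ and $Z$ are $C$, $E$ and $E'$. Inspection of the two types gives the following laws on the other triples, where $y,y'\in Y$ and $z,z'\in Z$.
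\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & Triple & Law\\
\hline
1 & $\{b_k,b_l,x\}$ with $k<l$ and $x\in Y\cup Z$ & $b_k$N3\\
2 & $\{y,y',b_k\}$ or $\{z,z',b_k\}$ & $b_k$N2\\
3 & $\{y,y',z\}$ & $z$N1\\
4 & $\{y,z,z'\}$ & $y$N3\\
5 & $\{y,z,b_k\}$ with $k\le\varphi(y,z)$ & $z$N1\\
6 & $\{y,z,b_k\}$ with $k>\varphi(y,z)$ & $y$N3\\
\hline
\end{tabular}
\end{center}
So $D_\varphi$ is a CD. The weights are positive, so all pairs in $E$ and $E'$ are free and every pair $yz$ is exchanged in some order. Hence all four allowed patterns occur in rows 2--6. They also occur in row 1 if $b_kb_l$ is free in $C$.

Let $\rho$ be compatible. Its restrictions to $B,Y,Z$ lie in $C,E,E'$. If $k<l$ and $b_kb_l$ is not free, then $b_k$ precedes $b_l$ in $\rho$. So $\rho$ obeys all the laws in the table. By row 1, the letters of $B$ which follow the first letter of $Y\cup Z$ are $b_{i+1},\dots,b_m$, in this order, for some $i$. The other letters of $B$ then form a word of $P_i$.

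If all of $Y$ precedes all of $Z$, then row 2 shows that $\rho$ is of type (I). Otherwise some $z$ precedes some $y$. By rows 3 and 4 the restriction of $\rho$ to $Y\cup Z$ has the form $\eta\,z\,y\,\zeta$, with $\eta y\in E$ and $z\zeta\in E'$. By rows 5 and 6, the letter $b_k$ precedes $z$ if $k\le\varphi(y,z)$ and follows $y$ otherwise. By row 2 it precedes all of $Y\cup Z$ in the first case and follows all of $Y\cup Z$ in the second. So $\rho$ is of type (II).
\end{proof}

\subsection{Reaching a prescribed size}
We will need the following feature in order to add alternatives later.

\begin{definition}
A domain $D$ has a \emph{pendant pair} $(x,z)$ if it contains two orders $\alpha\,x\,z\,\beta$ and $\alpha\,z\,x\,\beta$, and the second is the only order of $D$ in which $z$ precedes $x$.
\end{definition}

\begin{lemma}\label{digits}
Suppose that $p_2=2$ and that $p_i\le m\,p_{i-1}$ for $1\le i\le m$. Let $r\ge1$ and $K=2^r$, and let $Q$ be an integer with
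\[
0\le Q<\tfrac12K^2(p_m-1)\qquad\text{and}\qquad Q\le\Bigl(\frac K{2m}\Bigr)^r .
\]
Then there is an MCD with a pendant pair which has degree $m+2r+2$ and size $K^2(H+1)+Q$.
\end{lemma}
\begin{proof}
Form $E$ from a single letter $y_0$ by doubling with $y_1,\dots,y_r$ in turn, and form $E'$ on $z_0,\dots,z_r$ in the same way. Both have size $K$. The weights are $w(y_0)=w(z_0)=1$ and $w(y_j)=w(z_j)=2^{j-1}$ for $j\ge1$. With $M_i=p_i-1$, Proposition \ref{gadget} gives
\[
|D_\varphi|=K^2(H+1)+\sum_{y,z}w(y)\,w(z)\,M_{\varphi(y,z)} .
\]
We let $\varphi$ vanish on all pairs containing $y_0$ or $z_0$. These pairs contribute nothing to the sum, and $(y_0,z_0)$ is a pendant pair. For $j\ge1$, the terms containing $y_j$ can be made to add up to $2^{j-1}fM_i$, for any $i$ and any integer $0\le f<K$. To do so we set $\varphi(y_j,z_l)$ equal to $i$ or 0 according to the binary digits of $f$.

We now represent $Q$ greedily. Note that $M_2=1$ and $M_i\le2mM_{i-1}$ for $i\ge3$. Take $j=r,r-1,\dots,1$ in turn. Before step $j$ we have a remainder $Q_j$ with $0\le Q_j<2^{j-1}KM_m$, starting with $Q_r=Q$. Choose the least $i\ge2$ with $Q_j<2^{j-1}KM_i$, and use $f=\lfloor Q_j/(2^{j-1}M_i)\rfloor<K$. The new remainder satisfies
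\[
0\le Q_{j-1}<2^{j-1}M_i\le2^{j-2}KM_i ,
\]
so the process can continue, and $i$ never increases. If $i=2$ in the last step then $Q_0<1$. Otherwise $i>2$ in every step. Then $Q_j\ge2^{j-1}KM_{i-1}$, which gives $Q_{j-1}<(2m/K)Q_j$, and so $Q_0<(2m/K)^rQ\le1$. In both cases $Q_0=0$.
\end{proof}

Next we choose $C$ so that the interval of sizes in Lemma \ref{digits} contains a given target. Almost all alternatives of $C$ come from a domain of maximum size, about which we assume nothing else.

\begin{proposition}\label{target}
For every sufficiently large integer $s$ there is an MCD of size $s$ with a pendant pair, whose degree is at most
$\nu(s)+2\sqrt{\log s}+O(\log\log s)$.
\end{proposition}
\begin{proof}
Put $L=\log s$, so that $\nu(s)\le L+2$, and let
\[
r=\lceil\sqrt L+\log(4L)\rceil,\qquad K=2^r,\qquad h=\lceil3\log L\rceil,\qquad N_*=\frac{s}{4.1\,K^2}.
\]
Let $a$ be the largest integer with $F(a)\le N_*/2^{h+5}$. It exists for large $s$, and $a<\nu(s)$. By \eqref{ratio} the number $x=N_*/(2F(a))$ satisfies $2^{h+4}\le x<(a+1)2^{h+4}$. Put
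\[
g=\lfloor\log x\rfloor-4,\qquad u=\lfloor x/2^g\rfloor,\qquad N=2^{g+1}uF(a).
\]
Then $h\le g\le h+\log(a+1)$, $16\le u\le31$, and $\frac{16}{17}N_*<N\le N_*$. Therefore
\begin{equation}\label{window}
4.1\,K^2N\le s<4.36\,K^2N .
\end{equation}

We build an MCD $C$ of size $N$ in three steps. First, Proposition \ref{linear} gives an MCD of degree 29 and size $u$. We combine it by Lemma \ref{repl} with an MCD of degree $a$ and size $F(a)$. In the result we choose the distinguished order from right to left, letting $b_i$ be a most frequent letter in position $i$ among the orders ending in the suffix already chosen. This ensures that $p_i\le i\,p_{i-1}$.

Second, we replace the first letter of the distinguished order by the MCD of degree 2. The sequence $p_0,p_1,p_2,\dots$ becomes $1,1,2p_1,2p_2,\dots$. Third, we double $g$ times, each time appending the new letter to the distinguished order. Each doubling extends the sequence by twice its last term.

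The resulting MCD $C$ has size $N$ and degree $m=a+29+g\le\nu(s)+O(\log L)$, so $m\le2L$ for large $s$. It satisfies $p_2=2$ and $p_i\le m\,p_{i-1}$. Moreover $p_{m-j}=2^{-j}N$ for $j\le g$, and $p_{m-j}\le2^{-g}N$ for $j>g$. Since $\sum_{j\ge0}(j+1)2^{-j}=4$, we get
\[
H=\bigl(4+O(m^22^{-g})\bigr)N=(4+o(1))N .
\]
By \eqref{window}, the integer $Q=s-K^2(H+1)$ satisfies $0\le Q<\frac12K^2(N-1)$ for large $s$. Also $K/(2m)\ge2^{\sqrt L}$ and $r\ge\sqrt L$, so $(K/(2m))^r\ge s\ge Q$. Lemma \ref{digits} now gives a domain of size $s$ and degree $m+2r+2$, as required.
\end{proof}

\subsection{Raising the degree}
So far each size has been obtained in one degree. To obtain it in all larger degrees we attach one of the domains of Proposition \ref{linear} at a pendant pair.

\begin{lemma}\label{pad}
Suppose that there is an MCD of degree $n$ and size $s$ with a pendant pair. Then for each $k\in\{5,6,7,8\}$ and each $n'\ge n+8$ there is an MCD of degree $n'$ and size $4(s-1)+k$.
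\end{lemma}
\begin{proof}
Let $D$ be the given domain, with pendant pair $(x,z)$, and let $D^-=D\setminus\{\alpha\,z\,x\,\beta\}$. Take a set $U$ of $n'-n+1\ge9$ new letters. Proposition \ref{linear} gives an MCD $G$ of size $4+k$ on $U\cup\{z\}$, built from a Raynaud domain $R$ on $U$. All four marked suffixes are non-empty, so $vz$ is free in $G$ whenever $v$ is an end letter of an order of $R$. Define
\[
D'=D^-[x\leftarrow R]\ \cup\ \{\alpha\,\gamma\,\beta:\gamma\in G\}.
\]
The two parts share exactly the four orders in which $\gamma$ ends with $z$, so $|D'|=4(s-1)+k$.

The restriction of $D'$ to $U\cup\{z\}$ is $G$. If we delete all letters of $U$ except $v$, and rename $v$ as $x$, then we get a subset of $D$, and we get all of $D$ when $v$ is an end letter. The remaining triples consist of two letters of $U$ and a letter $y\notin U\cup\{z\}$, and they satisfy $y$N2. So $D'$ is a CD.

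Let $\rho$ be compatible. It restricts to some $\gamma\in G$. Let $v$ and $v'$ be its first and last letters from $U$. Keeping only $v$, or only $v'$, in place of $x$ gives orders $\rho_v,\rho_{v'}\in D$. Suppose that some $y\notin U\cup\{z\}$ lies between $v$ and $v'$. Then $xy$ is free in $D$, and also in $D^-$ because $\alpha\,x\,z\,\beta\in D^-$. So $\{v,v',y\}$ shows all four patterns of $y$N2, a contradiction.

If $z$ follows $v'$, then $U$ is therefore an interval of $\rho$ and $\rho_{v'}\in D^-$, so $\rho\in D^-[x\leftarrow R]$. If $z$ precedes $v'$, then $\rho_{v'}=\alpha\,z\,x\,\beta$, and so $\rho=\alpha\,\gamma\,\beta$. Hence $D'$ is maximal.
\end{proof}

We can now prove the existence part of our main result, in a more precise form.

\begin{theorem}\label{degree}
There is a constant $c_0$ such that for every $t\ge8$ there is an MCD of size $t$ in every degree
\[
n\ge\nu(t)+2\sqrt{\log t}+c_0\log\log t .
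\]
\end{theorem}
\begin{proof}
For large $t$ write $t=4(s-1)+k$ with $5\le k\le8$. Then $s\le t$ and $\nu(s)\le\nu(t)$, and the claim follows from Proposition \ref{target} and Lemma \ref{pad}. The finitely many other values of $t$ are covered by Corollary \ref{fixed} once $c_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{eight} excludes the sizes $1,2,3,5,6,7$, and Raynaud domains have size 4. Let $8\le t\le F(\lfloor n-c\sqrt n\rfloor)$. Then $\nu(t)\le n-c\sqrt n$. By the theorem of Raz \cite{Raz} we have $\log t\le\log F(n)=O(n)$. So $2\sqrt{\log t}+c_0\log\log t\le c\sqrt n$ for a suitable absolute constant $c$, and Theorem \ref{degree} applies.
\end{proof}

By \eqref{ratio} we have $F(n-j)\ge F(n)/n^j$. Together with $F(n)\ge2^{n-1}$, this gives the estimates stated after Theorem \ref{main}.

The loss of about $\sqrt n$ alternatives comes from the fact that $Y$ and $Z$ must have enough pairs between them to record the binary digits of $t$. Gaps can occur near the maximum, as the missing size 99 in degree 7 shows. However, the tables in \cite{A} suggest that they are confined to a much smaller window than the one we leave open.

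\begin{conjecture}
There is an $\varepsilon>0$ such that, for all large $n$, every integer $t$ with $8\le t\le\varepsilon F(n)$ is the size of an MCD of degree $n$.
\end{conjecture}

\end{document}
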